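# Sharp single-sample prophet inequalities for online resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online resource allocation, $n$ independent requests with different, unknown distributions compete for $m$ resources of capacity $B$. We study what can be learned from one sample of each distribution. Ghuge, Singla and Wang showed that a $1-\varepsilon$ fraction of the hindsight optimum is attainable when $B\ge\varepsilon^{-6}\,\mathrm{polylog}(nm/\varepsilon)$. We show that $B\ge C\log(2m)/\varepsilon^2$ suffices. When each option uses a single resource, as in weighted matching and generalized assignment, $B\ge C/\varepsilon^2$ suffices for all $n$ and $m$. Both thresholds are optimal up to the constant, even among algorithms that know the distributions. The guarantees hold when the arrival order is chosen by an adversary who sees the samples, the requests and the algorithm's random bits. The proof converts any random-order algorithm into a single-sample algorithm, using an overflow inequality that can be summed over resources and value scales without a union bound.

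## 1 Introduction

An operator who allocates limited resources online often has one record of past demand, such as yesterday's request in each time slot. Today's request $Y_i$ has the same unknown distribution as the recorded request $X_i$, but different slots may have unrelated distributions. A natural rule gives $Y_i$ whatever it would receive if it replaced $X_i$ in an optimal allocation of the record. By symmetry, these tentative decisions have the optimal expected value and respect every capacity in expectation.

That statement averages over records. The operator holds only one, and must respect the capacities given that record. The question is how large the capacity $B$, measured in units of the largest consumption of a request, must be for a $1-\varepsilon$ fraction of the expected hindsight optimum to be attainable. Ghuge, Singla and Wang [13] obtained the first general answer:

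$$
B\ \ge\ \varepsilon^{-6}\,\mathrm{polylog}(nm/\varepsilon). \tag{1}
$$

The known lower bound is of order $\log m/\varepsilon^2$ [1, 11]. For unit-demand buyers with known distributions, order $1/\varepsilon^2$ is enough for any number of goods [3]. This leaves open whether having only one sample changes the order of the capacity required.

**A running example.** Take $m$ goods with $k$ copies each. Every good has $4k$ local buyers, who want only that good and value it at $1$ or $0$ with equal probability. One more buyer arrives last. With tiny probability she wants any one good, at a value so large that she accounts for nearly all of the expected optimum.

A given good has sampled demand below $k$ with probability $e^{-\Omega(k)}$, but for large $m$ such a good is likely to exist. The rule above sends the last buyer to one of them. It also accepts that good's local buyers, about $2k$ of whom want it, so the good is usually sold out when she arrives. A small failure probability for each resource is therefore not enough, because the value can concentrate on the resources that fail.

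**Existing constructions.** For one good with $k$ copies, the Rehearsal algorithm of Azar, Kleinberg and Weinberg [5] attains the optimal ratio $1-O(1/\sqrt k)$ from one sample. The same paper converts secretary algorithms into single-sample algorithms, provided they are *order-oblivious*: after an initial sampling phase they must tolerate any order. The optimal random-order packing algorithm of Kesselheim, Radke, Tönnis and Vöcking [19] uses the random order throughout, so that conversion does not apply to it. Prices learned through uniform convergence come with capacity requirements that grow linearly in $m$ [10, 16]. The bound (1) avoids this through dynamic exponential prices.

We close the gap. Up to a constant factor, one sample per request needs no more capacity than full knowledge of the distributions.

**Contributions.**

- **A reduction to random order (Section 3).** Any random-order packing algorithm can be converted into a single-sample algorithm for adversarial order, with an explicit loss (Theorem 4).
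- **Optimal capacity thresholds (Sections 3 and 4).** The resulting ratio is $1-O(\sqrt{\log(2m)/B})$ in general and $1-O(1/\sqrt B)$ when each option uses one resource (Corollary 6). In particular, unit-demand buyers and $k$ copies of each of arbitrarily many goods admit the ratio $1-O(1/\sqrt k)$. Both rates match lower bounds for known distributions (Theorem 7).
- **Sparse requests (Section 3).** If each option uses at most $d$ resources, capacity of order $\log(2d)/\varepsilon^2+\log(m)\log(2/\varepsilon)/\varepsilon$ suffices.

**Related work.** For known distributions, multi-unit prophet inequalities were studied by Hajiaghayi, Kleinberg and Sandholm [15]. The rate $1/\sqrt k$ was attained by Alaei [2], and for matching and generalized assignment by Alaei, Hajiaghayi and Liaghat [3, 4]. Like those algorithms, ours separates tentative decisions from their admission.

With one sample, the optimal ratio for one item is $1/2$ [21]. Constant ratios are known for matchings [6, 18] and for XOS valuations [12, 8]. Gupta and Molinaro [14] study mixed packing and covering from samples; we do not treat covering constraints or compare rates with that work. We know of no earlier single-sample guarantee for weighted matching that tends to one as $k\to\infty$ uniformly in $n$ and $m$.

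Our proof uses three existing ideas. Evaluating the successive states of an online algorithm on fresh data is the online-to-batch conversion [7]. The supermartingale behind Lemma 1 is de la Peña's for conditionally symmetric increments [9]. The greedy scan with deferred coin flips in Lemma 2 follows Korula and Pál [20]. The main new ingredient is an admission rule whose loss is small in value for every arrival order.

## 2 Setting

There are $m$ resources, each of capacity $B$. Unequal capacities $B_g\ge B$ reduce to this case by multiplying consumption of resource $g$ by $B/B_g$.

A *request* is a finite menu of options $(v,a)$, with value $v$ and consumption $a\in[0,1]^m$. Every menu contains the null option $(0,0)$, and all other options have $v>0$. An option *uses* $g$ if $a_g>0$. We are given a real number $d\ge1$ such that no option uses more than $d$ resources. The choice $d=m$ is always allowed.

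For $i\in[n]$, the sample $X_i$ and the request $Y_i$ have the same unknown distribution, and all $2n$ variables are independent. The algorithm sees $X=(X_1,\dots,X_n)$ in advance. The pairs $(i,Y_i)$ then arrive in an order that may depend on $X$, $Y$ and the algorithm's random bits. At each arrival the algorithm irrevocably chooses an option, and it may never exceed a capacity. Its total value is $\mathrm{ALG}$.

Let $\mathrm{LP}(z;b)$ be the largest value of a fractional allocation of the requests $z$ under capacities $b$. Our benchmark is

$$
\mathrm{OPT}:=\mathbb E\,\mathrm{LP}(Y;B)=\mathbb E\,\mathrm{LP}(X;B),
$$

which we assume finite. It is at least the expected integral optimum.

A *sequential rule* with capacity $b$ draws a random seed, independent of the data, which determines an order of $[n]$. In that order it assigns each request an option, as a function of the seed, that request and the earlier requests. It never uses more than $b$ of any resource. Every random-order online algorithm is a sequential rule. Logarithms are natural unless a base is shown.

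## 3 Single-sample guarantees without a union bound

**Why one pass over the sample suffices.** Run a sequential rule on $X$, and call this the *dry run*. Let $A_i(z)$ be the option the rule would choose at index $i$ if it were shown $z$ instead of $X_i$, with the seed and the earlier samples unchanged. When $Y_i$ arrives, its *proposal* is $A_i(Y_i)$. Proposals do not depend on the arrival order.

Given the earlier steps of the dry run, $A_i(X_i)$ and $A_i(Y_i)$ are independent and identically distributed. The proposals therefore have the same expected value as the dry run. Their load is controlled by the observed load of the dry run through the following inequality.

**Lemma 1 (Overflow).** *Let $(\xi_t,\xi_t')$, $t=1,\dots,T$, be adapted to a filtration $(\mathcal F_t)$ and take values in $[0,u]^2$, where $u>0$ is $\mathcal F_0$-measurable. Suppose that each pair is exchangeable given $\mathcal F_{t-1}$. Put $G=\sum_t\xi_t$ and $R=\sum_t\xi'_t$. For $\eta\in(0,1]$ and $\ell\ge1$,*

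$$
\mathbb E\Big[\big(R-(1+2\eta)G-2u\ell/\eta\big)_+\,\Big|\,\mathcal F_0\Big]\ \le\ 3\eta e^{-\ell}\,\mathbb E[G\mid\mathcal F_0]. \tag{2}
$$

The right side has no additive term. We can thus apply (2) to every resource and every value scale, weight by value, and sum.

What remains is to pay for the slack, since there are infinitely many value scales. We remove the highest values by a cap and give the lowest scales no slack. The parameters are

$$
\rho=2d,\qquad L=1+\log(\rho d),\qquad \lambda=\sqrt{L/B},\qquad r=\lceil\lambda B\rceil,\qquad \kappa=\lambda/m_*,
$$

where $m_*=1$ if $d=1$ and $m_*=m$ otherwise. We assume $\lambda\le1$, so that $\lambda B=L/\lambda\ge1$.

**The caps.** Split $[n]$ into halves $H_1,H_2$ by independent fair coins. If $d=1$, each resource has its own *counter*. If $d>1$, all resources share one counter. An option is attached to the counter of the resources it uses. Options that use no resource are ignored in this construction.

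Order options by decreasing value, breaking ties by request index and then by position in the menu. For $h\in\{1,2\}$, scan the options of the samples $X_i$, $i\notin H_h$, in this order. Take an option if its request has had none taken and its counter has taken fewer than $r$. A counter *closes* at its $r$-th option.

The *cap* $p_{h,g}$ is the value of the option that closes the counter of $g$, or $0$ if that counter never closes. For $i\in H_h$ we use two definitions.

- An option $(v,a)$ of $X_i$ or $Y_i$ is *regular* if $v\le p_{h,g}$ for every $g$ it uses.
- The *fallback* of $Y_i$ is its first option, in the order above, that does not come after the closing option of its counter, if there is such an option.

An irregular option cannot come after the closing option of its counter. Hence a request with an irregular proposal has a fallback of at least the same value.

**Lemma 2 (Caps).** *Let $r\le B$ and fix $h$.*

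*(i) $\mathbb E\sum_g p_{h,g}\le m_*\,\mathrm{OPT}/r$.*

*(ii) Suppose that each counter grants the first $4r$ fallbacks requested from $H_h$ and denies the rest. The expected value of the denied fallbacks is at most $2^{1-r}\,\mathrm{OPT}$, whichever requests ask and in whatever order.*

In the running example, the last buyer's options come first in the order. Her fallback therefore does not depend on which goods have unusually small sampled demand.

**The quotas.** For $p_{h,g}>0$ and $l\in\mathbb Z$, the *class* $c=(h,g,l)$ consists of the regular options of requests in $H_h$ that use $g$ and satisfy

$$
\rho^{l-1}<v/a_g\le\rho^l.
$$

The *size* of such an option in $c$ is $a_g$, which is at most

$$
u_c:=\min\{1,\ p_{h,g}\,\rho^{1-l}\}.
$$

Let $G_c$ and $R_c$ be the total sizes in $c$ of the dry-run choices and of the proposals. Let $V$ be the value of the dry run and $V_g$ the value of its choices that use $g$. Define

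$$
\theta_{h,g}:=\frac{V_g}{\rho B}+\kappa\,p_{h,g},\qquad j_c:=l-\min\{l'\in\mathbb Z:\rho^{l'}>\theta_{h,g}\}.
$$

Put $J=\lfloor2\log_2(1/\lambda)\rfloor$ and, for $j\ge0$,

$$
\lambda_j=2^{\min(j,J)/2}\lambda\le1,\qquad \ell_j=L+\min(j,J).
$$

The *quota* of class $c$ is

$$
Q_c:=\begin{cases}(1+2\lambda_j)G_c+u_c\,(2\ell_j/\lambda_j+1),& j=j_c\ge0,\\[2pt] G_c,& j_c<0.\end{cases} \tag{3}
$$

A regular proposal is admitted if it fits in the unused quota of every class to which it belongs. The capacity set aside for slack is

$$
\Gamma:=126\,\lambda B+10\,(L+J)\big(4+\log_\rho(1/\kappa)\big).
$$

**Lemma 3 (Quotas).** *Suppose that $r\le B$ and that the dry run has capacity $b\le B$.*

*(i) For every $g$, $\sum_{h,l}Q_{(h,g,l)}\le b+\Gamma$.*

*(ii) The expected value of the rejected regular proposals is at most $33\lambda\,\mathrm{OPT}$, however the arrival order is chosen.*

> **Procedure 1 (Allocation from one sample).**
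> *Inputs:* the sample $X$, the numbers $B$ and $d$, and a sequential rule.
>
> 1. If $\lambda>1$, or if $b:=B-\Gamma-8r\le0$, reject every request.
> 2. Perform the dry run with capacity $b$. Draw the halves and compute the caps.
> 3. When $Y_i$ arrives, compute its proposal $A_i(Y_i)$.
> 4. If the proposal is regular, grant it when it fits in the quotas (3).
> 5. If it is irregular, grant the fallback of $Y_i$ when the fallback's counter has granted fewer than $4r$ to the half containing $i$.
> 6. If nothing is granted, choose the null option.

**Theorem 4 (Reduction).** *Suppose that $\lambda\le1$ and $b=B-\Gamma-8r>0$. For every sequential rule, Procedure 1 never exceeds a capacity, and*

$$
\mathbb E\,\mathrm{ALG}\ \ge\ \mathbb E V-37\lambda\,\mathrm{OPT}.
$$

The proofs are in Appendix A. We apply the theorem to the algorithm of [19]. The next statement is their result; Appendix C gives a short version of their argument with the constant used here.

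**Proposition 5 (Kesselheim, Radke, Tönnis and Vöcking).** *For every $b>0$ there is a sequential rule with capacity $b$ whose expected value on any fixed list $z$ of requests is at least*

$$
\big(1-13\sqrt{\log(2d)/b}\,\big)\,\mathrm{LP}(z;b).
$$

**Corollary 6 (Capacity thresholds).** *With this rule and $\lambda\le1$, Procedure 1 satisfies*

$$
\mathbb E\,\mathrm{ALG}\ \ge\ \Big(1-510\,\lambda-\frac{90\,\log(m_*)\log(e/\lambda)}{B}\Big)\mathrm{OPT}. \tag{4}
$$

*Consequently there is an absolute constant $C$ such that, for $\varepsilon\in(0,1)$, one sample per request suffices to earn $(1-\varepsilon)\mathrm{OPT}$ in each of the following cases:*

*(i) the requests are arbitrary and $B\ge C\log(2m)/\varepsilon^2$;*

*(ii) each option uses at most one resource and $B\ge C/\varepsilon^2$;*

*(iii) each option uses at most $d$ resources and $B\ge C\big[\log(2d)/\varepsilon^2+\log(m)\log(2/\varepsilon)/\varepsilon\big]$.*

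**Remark (Comparison with (1)).** Part (i) lowers the exponent of $1/\varepsilon$ from six to two, removes $n$, and leaves a single logarithm of $m$. Part (ii) removes $m$ as well. The algorithm of [13] also posts prices and tolerates certain corruptions. We claim neither property for Procedure 1.

**Remark (Computation).** The procedure solves one linear program per sample and one per arrival. Quotas are needed only for classes that receive a proposal. For explicitly listed menus the running time is polynomial.

## 4 Lower bounds and optimality

Parts (i) and (ii) of Corollary 6 cannot be improved in order, even with unlimited samples. Lower bounds of these orders are known [15, 1, 11]. We record a version for our exact model, proved in Appendix B with the hypercube construction of Agrawal, Wang and Ye [1].

**Theorem 7.** *Let $d\ge1$ be an integer, put $z=\max\{1,\lfloor\log_2d\rfloor\}$, and let $B\ge z$ be an integer. There is an instance with at most $d$ resources, known distributions and a fixed arrival order on which every online algorithm earns in expectation at most*

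$$
1-\frac1{15}\sqrt{\frac zB}
$$

*times the expected integral optimum.*

For small $\varepsilon$, the capacity required with one sample is therefore $\Theta(\log(2m)/\varepsilon^2)$ in general, and $\Theta(1/\varepsilon^2)$ for matching and generalized assignment. The first term in Corollary 6(iii) is also necessary. We do not know whether the second is.

## 5 Discussion

**What the results show.** For packing with large capacities, the worst-case loss has the same order under three kinds of information: known distributions, random arrival order, and one sample per request. The sample supplies a random order that the real arrivals need not have, and the admission rule transfers the benefit.

**What the procedure needs.** It needs the index of each arriving request and a bound $d$ on the number of resources per option. It needs no bound on the values and no estimate of the optimum. The constants have not been optimized, and (4) is informative only for very large $B$.

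**Open questions.** For $2\le d\ll m$, the term involving $\log m$ comes from the shared counter. Separate counters do not suffice in our argument, because an option may lie below the cap of one resource and far above that of another. It is also open whether the rates can be attained by an incentive-compatible mechanism. Huang [17] shows that mechanisms with few price levels face limits even when the distributions are known. Finally, the optimal leading constants with one sample remain to be determined.

## Appendix A. Proofs for Section 3

### Proof of Lemma 1

Dividing by $u$, we may assume $u=1$. All expectations are conditional on $\mathcal F_0$. Put $D=R-G$ and $N=R+G$.

*Step 1 (symmetry).* For either sign, exchangeability gives

$$
\mathbb E\big[e^{\pm\eta(\xi'_t-\xi_t)-\eta^2(\xi_t+\xi'_t)/2}\mid\mathcal F_{t-1}\big]
=\mathbb E\big[\cosh(\eta(\xi'_t-\xi_t))\,e^{-\eta^2(\xi_t+\xi'_t)/2}\mid\mathcal F_{t-1}\big]\le1.
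$$

The inequality uses $\cosh x\le e^{x^2/2}$ and $(\xi'_t-\xi_t)^2\le\xi_t+\xi'_t$. Iterating over $t$ and averaging the two signs yields $\mathbb E[\cosh(\eta D)e^{-\eta^2N/2}]\le1$.

*Step 2 (removing the constant).* Let $\Psi=(\cosh(\eta D)-1)e^{-\eta^2N/2}\ge0$. Since $\mathbb EN=2\,\mathbb EG$,

$$
\mathbb E\Psi\le\mathbb E\big[1-e^{-\eta^2N/2}\big]\le\eta^2\,\mathbb EG.
$$

*Step 3 (pointwise comparison).* Put $y=D-2\eta G$ and suppose $y>2\ell/\eta$. Then $\eta D>2$, so $\cosh(\eta D)-1\ge e^{\eta D}/4$. Since $N=2G+D$ and $\eta\le1$,

$$
\eta D-\eta^2N/2\ \ge\ \eta D/2-\eta^2G=\eta y/2.
$$

Thus $\Psi\ge e^{\eta y/2}/4$. Using $x\le e^{x-1}$,

$$
y-\frac{2\ell}\eta\ \le\ \frac2\eta\,e^{\eta y/2-\ell-1}\ \le\ \frac{8e^{-\ell}}{e\eta}\,\Psi.
$$

Hence $(y-2\ell/\eta)_+\le3e^{-\ell}\Psi/\eta$ always. Step 2 now gives (2). ∎

### Proof of Lemma 2

Let $W$ be the total value taken by the scan. The scan takes at most one option per request and at most $r\le B$ options per counter. Its choices are therefore feasible, and $\mathbb EW\le\mathrm{OPT}$.

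A closed counter has taken $r$ options, each worth at least its cap, and each counter serves $m_*$ resources. So $r\sum_gp_{h,g}\le m_*W$, which proves (i). We turn to (ii).

*Step 1 (deferred coins).* Set $Z_i=Y_i$ for $i\in H_h$ and $Z_i=X_i$ otherwise. The law of $Z$ given the split does not depend on the split. Given $Z$, the coins defining the split are therefore still independent and fair. Condition on $Z$.

Go through all options of $Z$ that use a resource, in the order of Section 3. Call an option a *candidate* if its request has had no earlier candidate and its counter has not closed. At each candidate, reveal the coin of its request $i$, which has not been examined before. If $i\notin H_h$, the candidate is taken by the scan. If $i\in H_h$, it is the fallback of $Y_i$. This process reproduces the scan and all fallbacks.

*Step 2 (one counter).* For a counter $q$, let $w_q$ be the value of its first candidate, or $0$ if it has none. Let $F_q$ be the number of fallbacks attached to $q$, whether requested or not. Each is worth at most $w_q$. For every arrival order, the value denied at $q$ is thus at most $w_q(F_q-4r)_+$.

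Condition on the history just before the coin of the first candidate at $q$ is revealed. This determines $w_q$. Each candidate at $q$ uses a fresh fair coin, and $q$ closes once $r$ have been taken. Hence $F_q$ is stochastically dominated by the number $F$ of failures before the $r$-th success in fair trials. Since $x_+\le(3/2)^x$ and $\mathbb E(3/2)^F=2^r$,

$$
\mathbb E(F-4r)_+\le(2/3)^{4r}\,2^r\le2^{-r}.
$$

*Step 3 (summation).* The expected denied value is at most $2^{-r}\,\mathbb E\sum_qw_q$. The first candidate at each counter is taken with conditional probability $1/2$. Therefore $\mathbb E\sum_qw_q\le2\,\mathbb EW\le2\,\mathrm{OPT}$. ∎

### Proof of Lemma 3

*Step 1 (loads and sizes).* Every option in $c=(h,g,l)$ has value at least $\rho^{l-1}$ times its size. Therefore

$$
G_c\le V_g\,\rho^{1-l},\qquad \sum_c\rho^{l}G_c\le\rho\sum_gV_g\le\rho d\,V. \tag{5}
$$

Suppose $j=j_c\ge0$. Then $\rho^l>\rho^j\theta_{h,g}$, while $V_g\le\rho B\,\theta_{h,g}$ and $p_{h,g}\le\theta_{h,g}/\kappa$. Together with $G_c\le B$ and $\rho\ge2$, this gives

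$$
G_c\le B\min\{1,\rho^{2-j}\}\le2^{2-j}B,\qquad u_c\le\min\{1,\rho^{1-j}/\kappa\}. \tag{6}
$$

*Step 2 (capacity).* Fix $h$ and $g$. For $j=j_c\ge0$ we have $Q_c-G_c\le2\lambda_jG_c+3u_c\ell_j/\lambda_j$. By (6), the first terms sum to at most

$$
8\lambda B\sum_{j\ge0}2^{-j/2}\le28\lambda B.
$$

The second terms with $j\le J$ sum to at most

$$
\frac{3L}\lambda\sum_{j\ge0}(1+j)2^{-j/2}\le35\lambda B.
$$

Since $\lambda_J>2^{-1/2}$, those with $j>J$ sum to at most

$$
5(L+J)\sum_{j\ge0}\min\{1,\rho^{1-j}/\kappa\}\le5(L+J)\big(4+\log_\rho(1/\kappa)\big).
$$

Adding the two halves gives total slack at most $\Gamma$. Since $\sum_{h,l}G_{(h,g,l)}\le b$, part (i) follows.

*Step 3 (charging rejections).* Charge each rejected regular proposal to one class in which it does not fit. If anything is charged to $c$, the size admitted in $c$ exceeds $Q_c-u_c$. The size charged to $c$ is then at most $R_c-Q_c+u_c$. For every arrival order, the rejected value is thus at most

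$$
\sum_c\rho^l\,(R_c-Q_c+u_c)_+. \tag{7}
$$

*Step 4 (removing the dependence on $j_c$).* For $0\le j\le J$, put

$$
E_{c,j}=\big(R_c-(1+2\lambda_j)G_c-2u_c\ell_j/\lambda_j\big)_+.
$$

If $j_c\ge0$, the positive part in (7) equals $E_{c,\min(j_c,J)}$. If $j_c<0$, it is at most

$$
E_{c,0}+2\lambda B+2L/\lambda+1\le E_{c,0}+5\lambda B.
$$

For fixed $h$ and $g$, the numbers $\rho^l$ with $j_c<0$ sum to at most $2\theta_{h,g}$. Also $\sum_{h,g}\theta_{h,g}\le V/B+\kappa\sum_{h,g}p_{h,g}$, because $\sum_gV_g\le dV$ and $\rho=2d$. Hence (7) is at most

$$
\sum_c\rho^l\sum_{j=0}^JE_{c,j}\ +\ 10\lambda V\ +\ 10\lambda B\kappa\sum_{h,g}p_{h,g}. \tag{8}
$$

*Step 5 (expectations).* Fix $h$. Let $\mathcal F_0$ be generated by the split, the seed of the sequential rule, and the samples $X_i$ with $i\notin H_h$. It determines the caps, the classes and the numbers $u_c$ of this half.

Reveal the pairs $(X_i,Y_i)$, $i\in H_h$, in the order of the dry run. Just before pair $i$ is revealed, the function $A_i$ is known, and $X_i,Y_i$ are conditionally independent with the same law. The contributions of $A_i(X_i)$ to $G_c$ and of $A_i(Y_i)$ to $R_c$ therefore satisfy the hypothesis of Lemma 1. This gives

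$$
\mathbb E[E_{c,j}\mid\mathcal F_0]\le3\lambda e^{-L}(\sqrt2/e)^j\,\mathbb E[G_c\mid\mathcal F_0].
$$

Sum over $j$, the classes and both halves. By (5) and $e^{-L}\rho d=1/e$, the first term of (8) has expectation at most

$$
\frac{3\lambda}{e-\sqrt2}\,\mathbb EV\le3\lambda\,\mathbb EV.
$$

The dry run is feasible, so $\mathbb EV\le\mathrm{OPT}$. By Lemma 2(i) and $r\ge\lambda B$, the last term of (8) has expectation at most $20\lambda\,\mathrm{OPT}$. The three terms total at most $33\lambda\,\mathrm{OPT}$. ∎

### Proof of Theorem 4

Since $b>0$, we have $r\le B$. Regular proposals use at most $b+\Gamma$ of each resource, by Lemma 3(i). Fallbacks use at most $8r$. The allocation is therefore feasible.

The function $A_i$ is independent of $(X_i,Y_i)$, so the proposals have total expected value $\mathbb EV$. A request receives at least the value of its proposal unless its regular proposal is rejected or its fallback is denied. In the latter case the proposal is worth no more than the fallback. Lemmas 2 and 3 give

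$$
\mathbb E\,\mathrm{ALG}\ge\mathbb EV-\big(33\lambda+4\cdot2^{-r}\big)\mathrm{OPT}.
$$

Finally, $2^{-r}\le1/r\le\lambda/L\le\lambda$. ∎

### Proof of Corollary 6

Suppose first that $b>0$. Scaling a fractional allocation shows that $\mathrm{LP}(X;b)\ge(b/B)\,\mathrm{LP}(X;B)$. Proposition 5, applied conditionally on $X$, then gives $\mathbb EV\ge(b/B-13\lambda)\mathrm{OPT}$. Since $r\le2\lambda B$, Theorem 4 yields

$$
\mathbb E\,\mathrm{ALG}\ge(1-\Gamma/B-66\lambda)\,\mathrm{OPT}.
$$

If $b\le0$, the right side is nonpositive and the inequality is trivial.

Put $y=\log(e/\lambda)\ge1$. We have $L+J\le3Ly$ and $L\le3\log\rho$, so

$$
(L+J)\big(4+\log_\rho(1/\kappa)\big)\le12Ly+9y(\log m_*+y)\le21Ly^2+9y\log m_*.
$$

Because $L/B=\lambda^2$ and $\lambda y^2\le3/2$, we obtain $\Gamma/B\le441\lambda+90y\log(m_*)/B$. This proves (4).

For (ii), take $d=1$, so that $\log m_*=0$. For (i), take $d=m$. Then $y\log(m_*)/B\le y\lambda^2\le\lambda$ and $\lambda^2\le3\log(2m)/B$. For (iii), the hypothesis gives $\lambda\le\varepsilon/1020$ when $C$ is large. Increase the real parameter $d$ until equality holds. Each of the two losses in (4) is then at most $\varepsilon/2$. ∎

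## Appendix B. Proof of Theorem 7

If $N\sim\mathrm{Bin}(t,1/2)$ and $x$ is independent of $N$, then

$$
\mathbb E|N-x|\ge\mathbb E|N-t/2|\ge\sqrt{t/12}. \tag{9}
$$

The first inequality holds because $t/2$ is a median. The second is Hölder's inequality for $S=2N-t$, using $\mathbb ES^2=t$ and $\mathbb ES^4\le3t^2$.

*The case $d=1$.* There is one resource, and all requests have unit size. First come $B$ requests of value $1$. Then come $B$ requests, each of which has value $2$ with probability $1/2$ and is otherwise null. Let $N$ be the number of value $2$.

The optimum is $B+N\le2B$. An algorithm that accepts $x$ early requests earns at most

$$
x+2\min(B-x,N)=B+N-|B-x-N|.
$$

By (9), its relative loss is at least $1/(7\sqrt B)$.

*The case $d\ge2$.* Index $2^z$ resources by $w\in\{0,1\}^z$. A request of type $(i,s)$ uses one unit of every resource with $w_i=s$. A *filler* uses one unit of every resource.

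First come $B$ fillers of value $2$ and, for each $i\in[z]$, $B$ requests of type $(i,0)$ and value $1$. Then, for each $i$, come $t=\lfloor B/z\rfloor$ requests. Each is of type $(i,1)$ and value $2$ with probability $1/2$, and is otherwise null. Let $N_i$ count the non-null ones.

Accepting $f$ fillers, $x_i$ requests of type $(i,0)$ and $y_i\le N_i$ of type $(i,1)$ is feasible exactly when $f+\sum_i\max(x_i,y_i)\le B$. The value is then at most

$$
2B+\sum_i\big(x_i-2(x_i-y_i)_+\big)\le2B+\sum_i\big(N_i-|x_i-N_i|\big).
$$

The optimum is $2B+\sum_iN_i\le3B$, attained at $x_i=y_i=N_i$. For an online algorithm, $x_i$ is independent of $N_i$. By (9) and $t\ge B/(2z)$, its expected loss is at least $\sqrt{zB/24}$. Dividing by $3B$ completes the proof. ∎

## Appendix C. Proof of Proposition 5

We follow [19], with continuous labels in place of ranks. Give the requests independent uniform labels $t_i\in[0,1]$, process them in increasing order of label, and put $S_t=\{i:t_i\le t\}$.

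For each set $S$ and each $t$, fix an optimal fractional allocation $x(S,t)$ of the requests in $S$ under capacity $tb$. It is chosen as a function of those requests and $t$ only. The request with label $t$ draws a tentative option from its row of $x(S_t,t)$, and keeps it if it fits in what remains of capacity $b$. Write $\Lambda=\log(2d)$.

*Step 1 (tentative value).* Let $c=tb$. Restrict an optimal solution of $\mathrm{LP}(z;b)$ to $S_t$, and let $M_g$ be the resulting loads. Multiply the weight of each option by $\min\{1,\min_gc/M_g\}$, where $g$ ranges over the resources that option uses. The result is feasible for capacity $c$, and the multiplier is at least $1-\max_g(M_g-c)_+/c$.

Given that the option's request lies in $S_t$, we have $M_g\le1+M'_g$. Here $M'_g$ is a sum of independent $[0,1]$-valued variables with mean at most $c$, so $\mathbb Ee^{s(M'_g-c)}\le e^{cs^2}$ for $0<s\le1$. If $c\ge\Lambda$, the choice $s=\sqrt{\Lambda/c}$ gives

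$$
\mathbb E\max_g(M'_g-c)_+\le s^{-1}\log\big(1+de^{cs^2}\big)\le2\sqrt{c\Lambda}.
$$

The expected multiplier is therefore at least $1-\alpha(t)$, where $\alpha(t)=4\sqrt{\Lambda/(tb)}$. This bound is trivial if $c<\Lambda$.

Given $t_i=t$, the set $S_t$ has the law of a Bernoulli($t$) subset conditioned to contain $i$. Writing $v_i$ for the tentative value of request $i$, we obtain

$$
\sum_i\mathbb E[v_i\mid t_i=t]=\frac1t\,\mathbb E\,\mathrm{LP}(z_{S_t};tb)\ge(1-\alpha(t))_+\,\mathrm{LP}(z;b).
$$

*Step 2 (earlier load).* Fix $g$ and $s>0$, and put $\gamma=e^s-1$. Suppose the rule processes a set of $N$ requests whose labels are independent and uniform on $[0,t]$. We claim that their total tentative load $T$ on $g$ satisfies $\mathbb Ee^{sT}\le e^{\gamma tb}$.

We use induction on $N$, the case $N=0$ being trivial. The largest label $y$ has density $Ny^{N-1}/t^N$ and a uniformly random owner. Given $y$, the owner's tentative consumption $a_g$ has mean at most $yb/N$, and $e^{sa_g}\le1+\gamma a_g$. Given also the owner and its option, the other labels are independent and uniform on $[0,y]$. Hence

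$$
\mathbb Ee^{sT}\le t^{-N}\int_0^tNy^{N-1}\Big(1+\frac{\gamma yb}N\Big)e^{\gamma yb}\,dy=e^{\gamma tb}.
$$

*Step 3 (blocking).* Condition on $t_i=t$, on $S_t$ and on the tentative option of $i$. That option can fail to fit only if the earlier tentative load exceeds $b-1$ on a resource it uses. Apply Step 2 with $s=(1-t)/2$ and $\gamma\le s+s^2$. The probability of failing to fit is at most

$$
\beta(t)=\min\big\{1,\ 2d\,e^{-b(1-t)^2/4}\big\}.
$$

Integrating over $t$, the rule earns at least a fraction

$$
1-\int_0^1\alpha-\int_0^1\beta\ \ge\ 1-8\sqrt{\Lambda/b}-2\sqrt{\Lambda/b}-\sqrt{\pi/b}\ \ge\ 1-13\sqrt{\Lambda/b}
$$

of $\mathrm{LP}(z;b)$. ∎
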